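# A Moment Barrier for Spike Detection and Spectral Estimation in Large Sample Covariance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lanczos-based methods count the spikes of an $N\times N$ covariance matrix and locate the edges of its sample spectrum in $O(\log N)$ passes over the data. We show that every algorithm with $N^{2-\epsilon}$ bits of memory needs this many passes. The cause is a barrier that applies to all spectral statistics: with $p\le c\log N$ passes, such an algorithm cannot distinguish population spectra whose first $O(\log N/\log(\log N/p))$ moments agree. In particular, it cannot tell no spikes from $N^{1-\epsilon}$ spikes, and it cannot estimate the spectral edge or the normalized log-determinant to within $N^{-\epsilon}$. We also show that detecting one spike at relative distance $\varpi$ above the BBP threshold with $s$ bits takes order $\varpi^{-1}\log(N^2/s)$ passes.

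## 1. Introduction

In the spiked covariance model [15], a few population eigenvalues separate from an unknown bulk. Those above the BBP threshold [3] produce outliers in the sample spectrum, and counting them is a basic step in high-dimensional data analysis.

Abi Younes, Ding and Trogdon [1] showed that this does not require an eigendecomposition. From $O(\log N)$ Lanczos steps they recover the number of spikes, and they estimate the edges and the Stieltjes transform of the asymptotic spectral distribution at rate $N^{-1/2+o(1)}$. Each step is one pass over the data, and only $O(\log N)$ vectors are stored. Their stated goal is to use as few matrix-vector products as possible.

A pass can do much more than form a product. An algorithm may update its vectors after each sample, store many samples, or compute nonlinear summaries. We show that, unless it has nearly enough memory to store the matrix, none of this saves more than a constant factor.

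### 1.1. The model and problem formulation

Let $\mathbf y_1,\dots,\mathbf y_M\in\mathbb R^N$ be iid $\mathcal N(0,\Sigma)$, and let
$$W=\frac1M\sum_{k=1}^M\mathbf y_k\mathbf y_k^*,\qquad \tau\le c_N:=N/M\le\tau^{-1}.$$
Our lower bounds apply to any class of distributions that contains the Gaussian ones. If $\sigma_1\ge\dots\ge\sigma_N$ are the eigenvalues of $\Sigma$, the right edge of the deformed Marchenko–Pastur law is
$$\gamma_+(\Sigma)=\min_{x>\sigma_1}\psi_\Sigma(x),\qquad \psi_\Sigma(x)=x+\frac1M\sum_a\frac{x\sigma_a}{x-\sigma_a}.$$

A **$(p,s)$-algorithm** has a state in $\{0,1\}^s$ and reads $\mathbf y_1,\dots,\mathbf y_M$, in this order, $p$ times. Each update is an arbitrary measurable function of the state, the current sample, the time and a random seed. The output is a function of the final state and the seed. Throughout, we assume
$$\mathcal R:=N^2/s\ge(\log N)^{1000}.$$
A *test* has output in $\{0,1\}$. We write $\pi(\Sigma)$ for the probability that it outputs $1$ when the covariance is $O\Sigma O^*$, with $O$ Haar orthogonal.

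**Spectral Inference in Few Passes.** *Determine which properties of the spectrum of $\Sigma$ a $(p,s)$-algorithm can learn, and how many passes it needs to count the spikes.*

### 1.2. An overview of our approach

Theorem 5.1, Corollary 5.2 and Theorem 5.4 can be summarized as follows.

**Theorem (Informal).**

1. *If $p\le c\log\mathcal R$, no $(p,s)$-test distinguishes two bounded, well-conditioned spectra whose first $16\log N/\log(\log\mathcal R/p)$ moments agree.*
2. *With $N^{2-\epsilon}$ bits, order $\log N$ passes are needed to tell $0$ spikes from any given number $1\le r\le N^{1-\epsilon}$. They are also needed to estimate $\gamma_+$ at any polynomial rate.*
3. *The pass complexity of detecting one spike at margin $\varpi\ge\mathcal R^{-1/1000}$ is of order $\varpi^{-1}\log\mathcal R$.*

A test outputs only one bit, so it is not enough to show that the algorithm learns little about the eigenvectors. We instead study its acceptance probability as a smooth function of $\Sigma$. The proof has three parts.

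First, derivatives of this function are correlations between the output and sums over cycles of samples. An algorithm can follow a cycle for a while, but each fresh start costs a power of $s/N^2$. A martingale argument turns this into exponential decay in the length of the cycle.

Second, integration by parts on the orthogonal group expresses a change of spectrum through such derivatives. The short cycles cancel when the low moments agree.

Third, near the BBP threshold we cannot afford to lose a constant factor for each step of a cycle. We attach a complex weight to each fresh start and remove the loss by interpolation.

### 1.3. Review and discussion of related results

Earlier lower bounds fall into two groups.

- **Restricted access to the matrix.** Simchowitz, El Alaoui and Recht [20] proved that eigenvector approximation needs order $\log N/\sqrt{\mathrm{gap}}$ matrix-vector products. Bounds for spectral sums in that model appear in [7, 9]. Kacham and Woodruff [16] allow $k$ arbitrary linear measurements per round, and show that recovering a spike takes $\Omega(\log(N^2/k)/\log\log N)$ rounds. These arguments use the linearity of the observations.
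- **Restricted memory.** Lower bounds for sketches and one-pass algorithms are known for matrix norms [18, 21] and for PCA in adversarial order [19]. The multi-pass bounds of [10, 12] concern other planted problems and control a product of passes, memory and samples. A bound of that form cannot give the logarithmic dependence on $s$ found here.

We borrow several ideas. The reduction from streaming to communication is that of [2]. Adding messages until conditional covariances are bounded, and then following the martingale of conditional means, is due to Girish, Sinha, Tal and Wu [13]. Our weak messages are a discrete form of stochastic localization [11]. Loop equations, and weighted norms in which they contract, come from [6, 8]. Moment matching is a standard tool in minimax theory [5]. To our knowledge, Theorem 3.1 and the lower bounds derived from it are new.

### 1.4. Organization of the paper and some conventions

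Section 2 gives two algorithms against which the lower bounds are compared. Section 3 proves the derivative estimates, and Section 4 the loop equation. The main results are in Section 5. Two technical lemmas are proved in the appendix.

The constants $c,C>0$ depend only on fixed parameters, and $N$ is large. We write $[n]=\{1,\dots,n\}$ and $\overline{\mathrm{tr}}=N^{-1}\mathrm{tr}$. The norm $\|\cdot\|$ is the operator norm for matrices and the Euclidean norm for vectors and tensors. In lower bounds we fix the seed, so that the algorithm is deterministic.

## 2. Two algorithms with limited memory

Both algorithms are versions of standard ones. The first is a batched form of the moment estimator of Kong and Valiant [17].

**Proposition 2.1.** *Let $\|\Sigma\|\le1$. One pass and $N\log^3N$ bits suffice to estimate $\overline{\mathrm{tr}}\,\Sigma^k$ to within $N^{-1/4}$ for all $k\le\log N/(3\log\log N)$, with probability $1-o(1)$.*

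*Proof.* For each $k$, form $k$ consecutive batches of size $\lfloor M/k\rfloor$, with sample covariances $W_i$. Return $\mathbf b^*W_k\cdots W_1\mathbf b$, where $\mathbf b$ is uniform on $\{\pm N^{-1/2}\}^N$.

For unit vectors, $\mathbb E\|W_i\mathbf v\|^2\le Ck$ and $\mathrm{Var}(\mathbf u^*W_i\mathbf v)\le Ck/N$. Also $\mathrm{Var}(\mathbf b^*\Sigma^k\mathbf b)\le2/N$. Revealing the batches in order bounds the mean squared error by $(Ck)^{k+1}/N\le N^{-2/3+o(1)}$, and Chebyshev's inequality applies. With high probability all $\|W_i\|\le Ck$, so $O(\log N)$ bits per number suffice. ∎

For the second algorithm, consider the hypotheses
$$\Sigma_0=(1+\theta/N)I,\qquad\Sigma_1=I+\theta\mathbf u\mathbf u^*,\qquad\theta=\sqrt{c_N}\,(1+\varpi),\tag{2.1}$$
where $\mathbf u$ is a unit vector and $\mathcal R^{-1/1000}\le\varpi\le1/8$. The BBP threshold is $\varpi=0$.

**Proposition 2.2.** *If $s\ge N\log^2N$, some $(p,s)$-test with $p\le C\varpi^{-1}\log\mathcal R$ has $\pi(\Sigma_1)-\pi(\Sigma_0)\to1$.*

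*Proof.* Put $\gamma_0=(1+\sqrt{c_N})^2$ and $\gamma_1=(1+\theta)(1+c_N/\theta)$, so that $\gamma_1-\gamma_0\asymp\varpi^2$. Under $\Sigma_i$, we have $|\lambda_1(W)-\gamma_i|\le N^{-1/3}$ with probability $1-o(1)$ [4].

Let $A=2W/(\gamma_0+\gamma_1)$, and let $V_0$ consist of the first $k=\lfloor s/(CN\log N)\rfloor$ coordinate vectors. Compute $V_n=T_n(A)V_0$ by the Chebyshev recurrence, one pass per step. Output $1$ as soon as $\|V_n\|>2$.

Under $\Sigma_0$ we have $\|V_n\|\le1$. Under $\Sigma_1$, the top eigenvector $\mathbf u_1$ of $W$ is uniformly distributed, so $\|V_0^*\mathbf u_1\|\ge k/N$ with probability $1-o(1)$. Then $\|V_n\|\ge e^{cn\varpi}k/(2N)$, and $\log(N/k)\le2\log\mathcal R$.

With $O(\log N)$ bits per number, each step has error at most $N^{-10}$. Errors propagate through the Chebyshev polynomials $U_n$. These are bounded by $n+1$ on $[0,1]$ and by $(n+1)T_n$ on $[1,\infty)$, so both conclusions survive rounding. ∎

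## 3. Transcripts, martingales and Wick polynomials

Set
$$t=\lceil\mathcal R^{1/200}\rceil,\qquad K=t^{20},\qquad\delta=t^{-130},\qquad\Lambda=48,$$
so that $(\log N)^5\le t\le N^{1/99}$. In this section we assume $p\le t^{1/4}$. By appending fewer than $K$ samples, which the algorithm ignores, we may suppose that $M=Km$ for an integer $m$. Note that $m\le N$.

### 3.1. Derivatives of the acceptance probability

Let $\phi$ be the output of a $(p,s)$-test, and let $\Phi(\Sigma)=\mathbb E\phi$. Define the symmetric matrix $D$ of commuting differential operators by
$$\frac{d}{dx}\Big|_{x=0}\Phi(\Sigma+xH)=\frac N2\,\mathrm{tr}(HD)\Phi(\Sigma),\qquad H=H^*.$$
For a polynomial $f$ in the entries of $D$, write $\langle f\rangle_\Sigma=(f(D)\Phi)(\Sigma)$. The coefficients of $f$ are not differentiated.

Write the data as $Y=\Sigma^{1/2}Z$, where $Z\in\mathbb R^{N\times M}$ has the standard Gaussian density $\varphi$. For an even polynomial $P$, the Wick polynomial is defined by $P(\nabla)\varphi={:}P(Z){:}\,\varphi$. By the heat equation, $D$ acts on the density of $Y$ as $N^{-1}\nabla_Y\nabla_Y^*$. Hence
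$$\langle f\rangle_\Sigma=\mathbb E\big[\phi\;{:}f(N^{-1}\Sigma^{-1/2}ZZ^*\Sigma^{-1/2}){:}\big].\tag{3.1}$$

Wick products factor over disjoint sets of variables. The covariance of two Wick monomials counts the bijections between their factors that match equal variables. In particular,
$$\mathbb E\Big|\sum c_{e_1\dots e_n}{:}Z_{e_1}\cdots Z_{e_n}{:}\Big|^2\le n!\sum|c_{e_1\dots e_n}|^2.\tag{3.2}$$

**Theorem 3.1.** *Let $f$ be a product of traces $\mathrm{tr}(DL_1\cdots DL_l)$, with real matrices $\|L_a\|\le1$ and total degree $j\le t^{1/2}$. Suppose that $j_1$ of the traces have degree one and $j_2$ have larger degree. Put $\kappa=\|\Sigma^{-1}\|\sqrt{M/N}$. Then*
$$|\langle f\rangle_\Sigma|\le t^{2j_1-j_2}\big(C\kappa\sqrt{p/\log t}\big)^j.\tag{3.3}$$
*If $f$ is a single trace and $j\ge2$, then, with an absolute constant $c_0>0$,*
$$|\langle f\rangle_\Sigma|\le C(j/t)^{1/2}\kappa^j\exp\big(-j\min\{\tfrac12,\,c_0p^{-1}\log t\}\big).\tag{3.4}$$

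### 3.2. Regularized transcripts

Split $Z$ into consecutive blocks $Z_1,\dots,Z_K$ of $m$ columns, and put
$$\xi_i=(Z_iZ_i^*-mI)/\sqrt{MN}.$$
Time $n$ is the *turn* of the block $i(n)\equiv n\pmod K$. We record the state of the algorithm after each turn, together with some additional information. In one extra pass we reveal all the blocks.

**Lemma 3.2.** *There are messages at the times $1\le n\le(p+1)K$, the $n$th being a function of the earlier messages, of $Z_{i(n)}$ and of fresh randomness, whose filtration $(\mathcal F_n)$ has the following properties. Write $\bar\xi_i(n)=\mathbb E[\xi_i|\mathcal F_n]$.*

(a) *The output is $\mathcal F_{pK}$-measurable, and $Z$ is $\mathcal F_{(p+1)K}$-measurable.*

(b) *For all $H$, $\ \mathrm{Var}(\mathrm{tr}(H\xi_i)\,|\,\mathcal F_n)\le\Lambda\|H\|_F^2/(KN)$.*

(c) *For $n\le pK$, $\ \|\bar\xi_i(n)\|_F^2\le\delta NK^{-2}w_i(n)$. Here $w_i$ is a nonnegative supermartingale with $w_i(0)=1$ that changes only at the turns of block $i$.*

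*Proof.* See Appendix A. ∎

By Bayes' rule and induction, the blocks are independent given $\mathcal F_n$, and the conditional law of a block changes only at its own turns. Thus, if we condition on some of the blocks, (b) and (c) still hold for the others. A product of distinct $w_i$ is a supermartingale, since its factors change at different times.

Put $\Delta_n=\bar\xi_{i(n)}(n)-\bar\xi_{i(n)}(n-1)$, so that $\xi_i=\sum_{i(n)=i}\Delta_n$.

### 3.3. A martingale estimate for linked tensors

Let $P$ be a finite set of *positions*. We consider tensors with two indices $\alpha_a,\beta_a\in[N]$ for each $a\in P$. A *link* from $a$ to $a'\ne a$ is a factor $L(\beta_a,\alpha_{a'})$ with $L$ orthogonal. We then call $a$ and $a'$ neighbors.

A *linked tensor* is a product of links and one arbitrary tensor, in which each index occurs exactly once. The indices of the arbitrary factor are called *free*. We write $T[A_a:a\in U]$ for the contraction of $T$ with matrices at the positions in $U$.

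By Lemma 3.2(b), contracting an $\mathcal F_{n-1}$-measurable tensor $X$ at one position gives
$$\mathbb E\big[\|X[\Delta_n]\|^2\,\big|\,\mathcal F_{n-1}\big]\le\frac{\Lambda}{KN}\|X\|^2.\tag{3.5}$$
If both indices of that position are linked in $X$, then
$$\|X[A]\|=N^{-1}\|A\|_F\|X\|.\tag{3.6}$$

A *schedule* on $U\subseteq P$ is a family of times $\mathbf n=(n_a)_{a\in U}$ whose blocks $i(n_a)$ are distinct. A position $a\in U$ is a *valley* if $n_a\le pK$, both its indices are linked, and each of its neighbors in $U$ has a later time. Valleys are the fresh starts of Section 1.2. Let $v(\mathbf n)$ be their number.

**Lemma 3.3.** *Let $T$ be a linked tensor on $P$ with $e$ free indices, depending only on the blocks outside $\mathcal B_0\subseteq[K]$. Suppose that $|P|\le t^{1/2}$ and*
$$0<y\le1/t,\qquad\zeta:=\frac{\log(1/y)}{9\Lambda p}\le t,\qquad|z|\le y^2t^3.\tag{3.7}$$
*Summing over schedules on $P$ with blocks in $\mathcal B_0$ and times at most $pK$, we have*
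$$\mathbb E\Big|\sum_{\mathbf n}z^{v(\mathbf n)}T[\Delta_{n_a}:a\in P]\Big|^2\le(\zeta N)^{-|P|}y^{-2e}\,\mathbb E\|T\|^2.$$

*Proof.* Condition on the blocks outside $\mathcal B_0$. For $n\le pK$, let $X_{U,\mathcal B}(n)$ be the analogous tensor-valued sum over schedules on $U$ with blocks in $\mathcal B$ and times at most $n$. Define
$$f_U(n)=\frac{N^{|U|}}{\|T\|^2}\max_{\mathcal B,\mathcal I}\mathbb E\Big[\|X_{U,\mathcal B}(n)\|^2\prod_{i\in\mathcal I}w_i(n)\Big],$$
where $\mathcal B,\mathcal I$ are disjoint subsets of $\mathcal B_0$.

Let $b(U)$ count the links with exactly one end in $U$, and let $e(U)$ count the free indices in $U$. Put $h_n=y^2\exp(9\Lambda\zeta n/K)\in[y^2,y]$. We prove by induction on $|U|$ that
$$f_U(n)\le g_U(n):=\zeta^{-|U|}h_n^{b(U)}y^{-2e(U)}.$$
The case $U=\emptyset$ is clear, and $U=P$ is the lemma.

*Case 1: some $a\in U$ has both indices linked to positions outside $U$.* Then $a$ is always a valley, so
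$$X_{U,\mathcal B}(n)=z\sum_{i\in\mathcal B}X_{U\setminus a,\mathcal B\setminus i}(n)[\bar\xi_i(n)].$$
Apply Cauchy–Schwarz, (3.6) and Lemma 3.2(c), and move $i$ into $\mathcal I$. This gives $f_U\le|z|^2\delta f_{U\setminus a}$. The claim follows because $|z|^2\delta\le y^4/\zeta$ and $b(U\setminus a)=b(U)-2$.

*Case 2: there is no such $a$.* Now the latest position of a schedule is never a valley. At a turn $n$ of $i\in\mathcal B$, the increment of $X_{U,\mathcal B}$ is therefore
$$\Big(\sum_{a\in U}Y_a\Big)[\Delta_n],\qquad Y_a=X_{U\setminus a,\mathcal B\setminus i}(n-1),$$
where position $a$ of $Y_a$ has been given a common name $*$. At the other turns $X_{U,\mathcal B}$ is constant.

Let $U'$ be the set of the $b(U)$ positions of $U$ that are linked to its complement. If $a$ has an incoming link from $c\notin U$, then $Y_a$ has a factor $L(\beta_c,\alpha_*)$. Different $a$ have different $c$. Summing over $\alpha_*$ first gives, for two such positions,
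$$|\langle Y_a,Y_{a'}\rangle|\le N^{-1}\|Y_a\|\|Y_{a'}\|.$$
The same holds for outgoing links. Splitting $U$ into these two classes and the remainder yields
$$\Big\|\sum_aY_a\Big\|^2\le6\sum_{a\in U'}\|Y_a\|^2+3|P|\sum_{a\in U\setminus U'}\|Y_a\|^2.$$

Counting links and free indices shows that $g_{U\setminus a}\le\zeta g_U$ for $a\in U'$, and $g_{U\setminus a}\le\zeta y^2g_U$ otherwise. The martingale $X_{U,\mathcal B}$ starts at zero and never changes at the same time as the weight. So (3.5), the induction hypothesis and $|P|^2y\le1$ give
$$f_U(n)\le\frac{\Lambda\zeta}K\big(6b(U)+3y\big)\sum_{l=0}^{n-1}g_U(l).$$
If $b(U)\ge1$, bound $6b(U)+3y$ by $9b(U)$ and sum the geometric series to obtain $g_U(n)$. If $b(U)=0$, the right side is at most $\frac13y\log(1/y)\,g_U(n)\le g_U(n)$. ∎

We also need a variance bound that does not grow exponentially with the degree.

**Lemma 3.4.** *Let $T$ be the product of the links of one cycle of length $2\le j\le t^{1/2}$. Let $Q$ be a union of at most $q\ge1$ arcs of the cycle, or the whole cycle. For $k:Q\to[M]$, let $\rho(k)$ count the $a\in Q$ such that column $k_a$ lies in the same block as some $k_{a'}$ with $a'\ne a$. If $|\omega(k)|\le t^{\rho(k)}$ and $\mathbf z_k$ denotes a column of $Z$, then*
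$$T_Q=(MN)^{-|Q|/2}\sum_k\omega(k)\,{:}T[\mathbf z_{k_a}\mathbf z_{k_a}^*:a\in Q]{:}$$
*satisfies $\mathbb E\|T_Q\|^2\le4(2j)^qN^{j-|Q|}$.*

*Proof.* See Appendix A. ∎

### 3.4. Proof of Theorem 3.1

*Step 1: a generating polynomial.* By (3.1), $|\langle f\rangle_\Sigma|\le\kappa^j\|\mathbb E[F|\mathcal F_{pK}]\|_{L^2}$, where
$$F=(MN)^{-j/2}\,{:}T[ZZ^*,\dots,ZZ^*]{:}\,,\qquad T=\prod_{a\in[j]}L'_a(\beta_a,\alpha_{a^+}).$$
Here $a^+$ follows $a$ in its trace, and $\|L_a'\|\le1$. The expression is linear in each $L'_a$, and a contraction is a convex combination of orthogonal matrices. We may therefore assume that all $L'_a$ are orthogonal. Then $\|T\|^2=N^j$.

Expand $ZZ^*=\sum_iZ_iZ_i^*$. The terms are indexed by maps $\iota:[j]\to[K]$, and each term divides the positions into three sets:

- $P_1$, the positions in traces of degree one;
- $R$, the other positions that share their block with another position;
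- $P$, the remaining positions.

At $a\in P$ the Wick product contributes $\xi_{\iota(a)}$, which we expand into increments. This produces a schedule $\mathbf n$ on $P$, whose valleys we define using the links inside $P$.

Multiply each term by $z^{|R|+v(\mathbf n)}$, sum, and take the conditional expectation given $\mathcal F_{pK}$. The result is an $L^2$-valued polynomial $F(z)$ with $F(1)=\mathbb E[F|\mathcal F_{pK}]$.

Terms with a time exceeding $pK$ vanish, by conditional independence. In every other term, each trace of degree at least two contains a valley or a position of $R$. Hence $F(z)$ vanishes at $0$ to order at least $j_2$.

*Step 2: a bound with exponential decay.* We claim that, under (3.7),
$$\|F(z)\|_{L^2}\le t^{2j_1}(4\zeta^{-1/2})^j.\tag{3.8}$$
Fix $R$, and put $\rho=|R|$ and $n=\rho+j_1$. Let $\mathcal B_0$ be a uniformly random subset of $[K]$. It contains $\iota(P)$ and avoids $\iota(P^c)$ with probability $2^{-|P|-|\iota(P^c)|}$. Before the conditional expectation is taken, the surviving terms with this $R$ thus add up to $z^\rho2^{|P|}$ times the average over $\mathcal B_0$ of the sum in Lemma 3.3, applied to
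$$T'=(MN)^{-n/2}\sum_\iota2^{|\iota(P^c)|}\,{:}T[Z_{\iota(a)}Z_{\iota(a)}^*:a\in P^c]{:}\,.$$

Here $\iota$ maps $P^c$ to $[K]\setminus\mathcal B_0$, and no element of $R$ is alone in its fiber. There are at most $j^nK^{n-\rho/2}$ such maps, so (3.2) gives
$$\mathbb E\|T'\|^2\le(16j^3)^nK^{-\rho/2}N^{|P|}.$$
The tensor $T'$ has at most $2\rho$ free indices. By Lemma 3.3 and Jensen's inequality, the contribution of $R$ has norm at most
$$(2\zeta^{-1/2})^{|P|}\,\big(4|z|y^{-2}j^{3/2}K^{-1/4}\big)^\rho\,(4j^{3/2})^{j_1}.$$
The middle base is at most $4t^{-5/4}\le2\zeta^{-1/2}$, and the last is at most $4t^2\zeta^{-1/2}$. Summing over $R$ proves (3.8).

Taking $y=1/t$ gives (3.8) on $|z|\le t$. The Schwarz lemma then gains the factor $t^{-j_2}$ at $z=1$, which proves (3.3).

*Step 3: a bound with no exponential loss.* Now let $f$ be a single trace with $j\ge2$. We claim that
$$\|F(z)\|_{L^2}\le C\sqrt j,\qquad|z|\le t.\tag{3.9}$$
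This time we keep all times up to $(p+1)K$, and drop the conditional expectation by Jensen's inequality. Write $z^{v(\mathbf n)}=\sum_V(z-1)^{|V|}$, where $V$ runs over the subsets of the set of valleys.

Fix $V$, let $V^+$ consist of $V$ and its neighbors, and fix the schedule on $V^+$. There are at most $((p+1)K)^{3|V|}$ choices. Summing over the times at the positions of $Q=[j]\setminus V^+$ reassembles the matrices $\xi_i$. What remains is $T_Q[\Delta_{n_a}:a\in V^+]$. Here $T_Q$ is as in Lemma 3.4 with $q=|V|+1$, and it uses only blocks not assigned to $V^+$.

Condition on those blocks, and remove the increments in decreasing order of time. At a position of $V^+\setminus V$, (3.5) costs at most $1/N$ in the second moment. When we reach $a\in V$, its neighbors have already been removed. We then use (3.6) and
$$\mathbb E\big[\|\Delta_{n_a}\|_F^2\,\big|\,\mathcal F_{n_a-1}\big]\le\delta N\,w_{i(n_a)}(n_a-1).$$
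The weights belong to distinct blocks, so they can be carried back to time $0$ as a supermartingale. This gives
$$\mathbb E\big|T_Q[\Delta_{n_a}:a\in V^+]\big|^2\le\delta^{|V|}N^{-|V^+|}\,\mathbb E\|T_Q\|^2\le8j(2j\delta)^{|V|}.$$
The triangle inequality yields $\|F(z)\|_{L^2}\le\sqrt{8j}\,(1+\chi)^j$, where
$$\chi=2t\big((p+1)K\big)^3\sqrt{2j\delta}\le Ct^{-3}.$$
This proves (3.9).

*Step 4: interpolation.* Let $C_1=144e^2\Lambda$ and $y=\min\{1/t,e^{-C_1p}\}$. Then $16e^2\le\zeta\le t$, and (3.8) gives $\|F(z)\|_{L^2}\le e^{-j}$ for $|z|\le r_0:=y^2t^3$.

If $r_0\ge1$, this covers $z=1$. Otherwise $\log(t/r_0)\le2C_1p$, and Hadamard's three circles theorem with (3.9) gives
$$\|F(1)\|_{L^2}\le C\sqrt j\,\exp\Big(-\frac{j\log t}{2C_1p}\Big).$$
Since $F(0)=0$, (3.9) also gives $\|F(1)\|_{L^2}\le C\sqrt j/t$. The geometric mean of the two bounds is (3.4). ∎

## 4. A loop equation on the orthogonal group

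Let $A>0$ and $\dot A$ be diagonal, and put $\mathsf A=OAO^*$ and $\dot{\mathsf A}=O\dot AO^*$. A *monomial* is a formal product of normalized traces of cyclic words in the letters $D,\mathsf A,\dot{\mathsf A}$. A *boundary* is a place in a word where $D$ is adjacent to one of the other two letters. A monomial with no boundaries is *pure*, and its value does not depend on $O$.

**Lemma 4.1.** *Let $J\le\log N$ and $f_0=\overline{\mathrm{tr}}(\dot{\mathsf A}D)$. There are combinations $f_1,\dots,f_J$ of monomials, and combinations $f_0^\circ,\dots,f_{J-1}^\circ$ of pure monomials, with coefficients independent of $A,\dot A,\Phi$, such that the following hold.*

(a) *Each monomial of $f_i$ or $f_i^\circ$ has $i+1$ letters $D$, $i$ letters $\mathsf A$ and one letter $\dot{\mathsf A}$. In each of $f_i$ and $f_i^\circ$, the absolute coefficients sum to at most $5\cdot2000^i$.*

(b) *For every polynomial $h(D)$ not depending on $O$,*
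$$\mathbb E_O\langle f_0h\rangle_{\mathsf A}=\mathbb E_O\Big\langle\Big(f_J+\sum_{i<J}f_i^\circ\Big)h\Big\rangle_{\mathsf A}.$$

(c) *The polynomial*
$$\mathcal L(A)=\frac{N^2}2\sum_{i<J}\frac{f_i^\circ|_{\dot A=A}}{i+1}$$
*has derivative $\frac{N^2}2\sum_{i<J}f_i^\circ$ in the direction $\dot A$.*

*Proof.* Let $X$ run over the matrices $\mathbf e_a\mathbf e_b^*-\mathbf e_b\mathbf e_a^*$ with $a<b$. Let $\nabla_X$ differentiate along $O\mapsto e^{xX}O$, and put $\nabla^2=\sum_X\nabla_X^2$. On a monomial, $\nabla_X$ inserts $\pm X$ at each boundary in turn. We have
$$\sum_XXPX=P^*-(\mathrm{tr}P)I,\qquad\sum_X\mathrm{tr}(XP)\,\mathrm{tr}(XQ)=\mathrm{tr}(P^*Q)-\mathrm{tr}(PQ).$$
So a monomial $\mu$ with $n$ boundaries satisfies $\nabla^2\mu=-(N-1)n\mu+\mathcal K\mu$, where $\mathcal K\mu$ is a sum over ordered pairs of distinct boundaries.

- A pair in one word cuts it into $P$ and $Q$. It replaces $\overline{\mathrm{tr}}(PQ)$ by $\pm(N\,\overline{\mathrm{tr}}P\;\overline{\mathrm{tr}}Q-\overline{\mathrm{tr}}(P^*Q))$.
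- A pair in different words replaces $\overline{\mathrm{tr}}P\;\overline{\mathrm{tr}}Q$ by $\pm N^{-1}(\overline{\mathrm{tr}}(P^*Q)-\overline{\mathrm{tr}}(PQ))$.

Give a word with $l\ge1$ boundaries the weight $u(l)=20^{l-1}/l^2$, and let $u(0)=1$. The weight of a monomial is the product over its words. Let $\|\cdot\|_u$ be the weighted $\ell^1$ norm. The function $u$ is nondecreasing, and
$$\sum_{i=1}^{l-1}u(i)u(l-i)\le\tfrac7{20}u(l),\qquad u(l+l')\le20(l+l')^2u(l)u(l').$$
For $1\le n\le2J+2$ it follows that
$$\|\mathcal K\mu\|_u\le\big(\tfrac7{20}Nn+n^2+40n^4/N\big)\|\mu\|_u\le\tfrac12(N-1)n\|\mu\|_u.$$

Apply the identity $\mu=(\mathcal K\mu-\nabla^2\mu)/((N-1)n)$ repeatedly to the monomials of $f_i$ that are not pure. The series converges geometrically, and gives $f_i=f_i^\circ-\nabla^2g$ with $f_i^\circ$ pure and $g=\sum_\mu g_\mu\mu$. Moreover,
$$\|f_i^\circ\|_u\le\|f_i\|_u,\qquad\sum_\mu|g_\mu|\,n(\mu)\|\mu\|_u\le\frac{2\|f_i\|_u}{N-1}.$$

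Let $H=\frac N2\mathrm{tr}(\mathsf AD)$. The chain rule gives
$$\nabla_X\langle G\rangle_{\mathsf A}=\langle\nabla_XG+G\,\nabla_XH\rangle_{\mathsf A},$$
and the left side has Haar mean zero. Take $G=h\nabla_Xg$ and sum over $X$. We obtain
$$\mathbb E_O\langle f_ih\rangle_{\mathsf A}=\mathbb E_O\langle(f_i^\circ+f_{i+1})h\rangle_{\mathsf A},\qquad f_{i+1}:=\sum_X\nabla_Xg\,\nabla_XH.$$
In $f_{i+1}$, each boundary of $\mu$ produces four monomials with coefficients $\pm N/2$ and at most two more boundaries. Hence $\|f_{i+1}\|_u\le2000\|f_i\|_u$. Since $\|f_0\|_u=5$, this proves (a) and (b).

The proof of (b) works for any smooth $\Phi$. Take $h=1$ and $\Phi(\Sigma)=\exp(\frac N2\mathrm{tr}\,\Sigma S)$, on which $D$ acts as the symmetric matrix $S$. Then (b) shows that $\frac{N^2}2f_i^\circ$ is the term of degree $i+1$ in $S$ of the derivative of $\log\mathbb E_O\Phi(\mathsf A)$ in the direction $\dot A$. The term of degree $i+1$ in $S$ of this logarithm is homogeneous of degree $i+1$ in $A$. Euler's identity now gives (c). ∎

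## 5. Lower bounds for spectral estimation and spike detection

### 5.1. The moment barrier

**Theorem 5.1.** *There is $c=c(\tau)>0$ with the following property. Let $p\le c\log\mathcal R$ and*
$$J=\left\lceil\frac{16\log N}{\log(p^{-1}\log\mathcal R)}\right\rceil.$$
*Suppose that $\Sigma$ and $\Sigma'$ have spectra in $[\tau,1]$, that $\mathrm{tr}\,\Sigma=\mathrm{tr}\,\Sigma'$, and that*
$$|\mathrm{tr}\,\Sigma^k-\mathrm{tr}\,\Sigma'^k|\le\mathcal R^{1/1000},\qquad2\le k\le J.$$
*Then every $(p,s)$-test satisfies $|\pi(\Sigma)-\pi(\Sigma')|\le\mathcal R^{-1/500}$.*

*Proof.* For small $c$ we have $J\le\log N\le t^{1/5}$. By rescaling the samples, we may assume that the spectra lie in $[\tau/2,1/2]$.

We first join them by a path along which the moments barely move. The Steinitz lemma [14] states that vectors in the unit ball of a norm on $\mathbb R^J$, with sum zero, can be ordered so that all partial sums have norm at most $J$. Apply it in the maximum norm to the $N$ vectors $(\sigma_a'^k-\sigma_a^k)_{k\le J}$, after subtracting their mean.

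In the resulting order, move each $\sigma_a$ linearly to $\sigma'_a$ in unit time. Subtract a multiple of $I$ to keep the trace fixed. This gives diagonal matrices $A_x$, $0\le x\le N$, with $\tau/4\le A_x\le1$, $\|\dot A_x\|\le1$, constant trace, and
$$|\mathrm{tr}A_x^k-\mathrm{tr}A_0^k|\le(J+1)(\mathcal R^{1/1000}+J+1)\le6t^{2/5},\qquad k\le J.\tag{5.1}$$

Let $\omega=C\sqrt{p/\log t}$. Define the *size* of a normalized trace containing $l$ letters $D$ to be
$$1\quad(l=0),\qquad t^2\omega/N\quad(l=1),\qquad\omega^l/(Nt)\quad(l\ge2).$$
Multiply sizes over a monomial, and let $[\![f]\!]$ be the corresponding weighted $\ell^1$ norm. This norm is submultiplicative. By (3.3), $|\langle f\rangle_{\mathsf A}|\le[\![f]\!]$ along the path whenever $f$ has degree at most $t^{1/2}$ in $D$.

For small $c$ we have $2000\omega\le(p/\log\mathcal R)^{1/4}\le1/2$. Put $\Xi_x=\mathcal L(A_x)-\mathcal L(A_0)$. Lemma 4.1(a,c) and the choice of $J$ give
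$$[\![f_J]\!]\le5N^{-4},\qquad[\![\dot\Xi_x]\!]\le5N^2.$$

Next, view $\Xi_x$ as a polynomial in the traces $\overline{\mathrm{tr}}D^l$. Its linear term vanishes because $\mathrm{tr}A_x$ is constant. A monomial of degree $i+1\ge2$ contains either a trace of degree at least two or two traces of degree one. Its size is therefore at most $\omega^{i+1}/(Nt)$. By (5.1), the product of moments of $A$ that multiplies it changes by at most $6(i+1)t^{2/5}/N$. Hence
$$[\![\Xi_x]\!]\le Ct^{-3/5}\le t^{-1/2}.$$

We cancel the low-order terms with a truncated exponential. Let $\ell=\lceil\log N\rceil$ and
$$h_x=\sum_{l\le\ell}\frac{(-\Xi_x)^l}{l!},\qquad\Theta(x)=\mathbb E_O\langle h_x\rangle_{OA_xO^*}.$$
Then $\Theta(0)=\pi(\Sigma)$ and $|\Theta(N)-\pi(\Sigma')|\le2t^{-1/2}$. By Lemma 4.1(b,c),
$$\Theta'(x)=\mathbb E_O\Big\langle\dot h_x+\frac{N^2}2f_0h_x\Big\rangle=\mathbb E_O\Big\langle\dot\Xi_x\frac{(-\Xi_x)^\ell}{\ell!}+\frac{N^2}2f_Jh_x\Big\rangle.$$
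All degrees are $O(\log^2N)\le t^{1/2}$, so $|\Theta'|\le5N^2t^{-\ell/2}+5N^{-2}\le6N^{-2}$. Integrating gives
$$|\pi(\Sigma)-\pi(\Sigma')|\le3t^{-1/2}\le\mathcal R^{-1/500}.\qquad∎$$

### 5.2. Counting spikes and estimating the spectrum

**Corollary 5.2.** *Fix $\epsilon\in(0,1)$, a nondegenerate compact interval $\mathcal I\subset(0,\infty)$, and $\tilde\sigma>\max\mathcal I$. There is $c>0$ such that the following hold whenever $s\le N^{2-\epsilon}$ and $p\le c\log N$.*

(a) *Let $1\le r\le N^{1-\epsilon}$. There are $\Sigma$ with spectrum in $\mathcal I$, and $\Sigma'$ with $r$ eigenvalues equal to $\tilde\sigma$ and the rest in $\mathcal I$, such that $|\pi(\Sigma)-\pi(\Sigma')|\le N^{-\epsilon/500}$ for every $(p,s)$-test.*

(b) *No $(p,s)$-algorithm estimates $\gamma_+(\Sigma)$ to within $N^{-\epsilon}$, with probability $2/3$, for all $\Sigma$ with spectrum in $\mathcal I$. The same holds for $N^{-1}\log\det\Sigma$.*

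(c) *Let $g$ be $1$-Lipschitz on $\mathcal I$, and let $J$ be as in Theorem 5.1. Let $E_J(g)$ be the error of best uniform approximation of $g$ by polynomials of degree $J$ on the middle third of $\mathcal I$. In the sense of (b), no $(p,s)$-algorithm estimates $\overline{\mathrm{tr}}\,g(\Sigma)$ to within $E_J(g)-CJ/N$.*

*Proof.* Let $\nu,\nu'$ be probability measures with the same first $J$ moments and at most $J+2$ atoms each. Suppose that $\nu$ lives on the middle third of $\mathcal I$, and $\nu'$ on that set and $\tilde\sigma$. Round the masses of $N\nu$ and $N\nu'$ up or down to obtain two spectra, and multiply the first by $1+O(J/N)$ to equalize the traces.

After division by $\tilde\sigma$, the first $J$ power sums differ by $O(J^2)$. So Theorem 5.1 applies, with a smaller $\tau$ if necessary. An estimator that separated the two spectra with probability $2/3$ would give a test contradicting the theorem.

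It remains to choose $\nu$ and $\nu'$. By decreasing $c$, we can make any factor $e^{CJ}$ smaller than $N^{\epsilon/2}$. For equally spaced nodes $x_0<\dots<x_n$ spanning the middle third, the weights $c_i=\prod_{l\ne i}(x_i-x_l)^{-1}$ satisfy $\sum|c_i|\le e^{Cn}$. They annihilate polynomials of degree less than $n$.

(a) Take $n=J$, let $\nu$ be uniform on the nodes, and let $\ell_i$ be the Lagrange basis. Put
$$\nu'=\nu+\frac rN\Big(\delta_{\tilde\sigma}-\sum_i\ell_i(\tilde\sigma)\delta_{x_i}\Big).$$
This measure is nonnegative because $|\ell_i(\tilde\sigma)|\le e^{CJ}$. Rounding preserves the integer $r$.

(b) Take $n=J+1$, $\nu$ uniform, and $\nu'=\nu+\eta\sum c_i\delta_{x_i}$. Choose $\eta=e^{-CJ}$ so that all masses are at least $1/(2J+4)$. The minimizer of $\psi$ solves $M^{-1}\sum\sigma_a^2/(x-\sigma_a)^2=1$. For both spectra it therefore lies in $[x_n+C^{-1}J^{-1/2},C]$. On this interval, before the traces are equalized,
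$$\psi_{\Sigma'}(x)-\psi_\Sigma(x)=\frac{c_N\eta\,x^2}{\prod_i(x-x_i)}+O(J^2/N).$$
Equalizing changes $\gamma_+$ by $O(J/N)$, so the two edges differ by more than $2N^{-\epsilon}$. For the log-determinant, the mean value theorem for divided differences gives $|\sum c_i\log x_i|\ge1/(nx_n^n)$, and the same conclusion follows.

(c) Chebyshev's alternation theorem provides $\nu,\nu'$ as above with $\int g\,d(\nu-\nu')=2E_J(g)$. ∎

**Remark 5.3.** The interval $\mathcal I$ may be arbitrarily short and $\tilde\sigma$ arbitrarily large. Parts (a) and (b) thus hold for a nearly white bulk and strongly supercritical spikes. They show that the order $\log N$ in [1] is optimal for both the spike count and the edge.

For $g(x)=|x-x_*|$, with $x_*$ the midpoint of $\mathcal I$, Bernstein's theorem gives $E_J(g)\asymp1/J$. Conversely, $k$ moments known to within $N^{-1/4}$ determine a law on $\mathcal I$ to within $C/k+C^kN^{-1/4}$ in Wasserstein-1 distance [17]. By Proposition 2.1, the minimax error for the population spectrum is therefore of exact order $\log\log N/\log N$ when $1\le p\le(\log N)^{0.9}$ and $N\log^3N\le s\le N^{2-\epsilon}$. In this range the order of $J$ cannot be improved.

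### 5.3. Detection near the BBP transition

**Theorem 5.4.** *There is an absolute constant $c>0$ such that, for the hypotheses (2.1), every $(p,s)$-test with $p\le c\varpi^{-1}\log\mathcal R$ satisfies*
$$|\pi(\Sigma_1)-\pi(\Sigma_0)|\le C\mathcal R^{-1/1000}.$$
*Hence, for $s\ge N\log^2N$, the minimal number of passes for consistent detection is of order $\varpi^{-1}\log(N^2/s)$.*

*Proof.* The upper bound is Proposition 2.2. For the lower bound, note that $\varpi\ge t^{-1/5}$, so $p\le t^{1/4}$.

Fix $\sigma\ge1$ and consider the matrices $G_j(\mathbf x)=(D^j\Phi)(\sigma I+\mathbf x\mathbf x^*)$. With $\mathbf u$ uniform on the sphere, put
$$a_j(\vartheta)=\mathbb E\,\mathbf u^*G_j(\sqrt\vartheta\,\mathbf u)\mathbf u,\qquad b_j(\vartheta)=\mathbb E\,\mathrm{tr}\,G_j(\sqrt\vartheta\,\mathbf u).$$
Both are averages of single traces of the form in Theorem 3.1. For small $c$, the minimum in (3.4) is at least $4\varpi$. Also $\theta\sqrt{M/N}\le e^{2\varpi}$, even after the padding of Section 3. Hence
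$$\theta^j(|a_j|+|b_j|)\le C(j/t)^{1/2}e^{-2\varpi j},\qquad2\le j\le t^{1/2}.\tag{5.2}$$

The chain rule gives
$$\mathrm{div}(G_j(\mathbf x)\mathbf x)=\mathrm{tr}\,G_j(\mathbf x)+N\mathbf x^*G_{j+1}(\mathbf x)\mathbf x.$$
By the divergence theorem,
$$Na_j(\vartheta)=\mathbb E\big[b_j(\vartheta')+\vartheta'Na_{j+1}(\vartheta')\big],\tag{5.3}$$
where $\vartheta'$ is the squared norm of a uniform point in the ball of radius $\sqrt\vartheta$. We have $\mathbb E(\vartheta-\vartheta')=2\vartheta/(N+2)$. Moreover, (3.1) and (3.2) give
$$|b_1'|=\frac N2\big|\mathbb E\langle\mathbf u^*D\mathbf u\;\mathrm{tr}D\rangle\big|\le C\sqrt N.$$

Iterate (5.3) up to $\ell=\lceil\varpi^{-1}\log N\rceil\le t^{1/2}$ and use (5.2). Uniformly in $\sigma\ge1$ and $\vartheta\le\theta$,
$$|Na_1(\vartheta)-b_1(\vartheta)|\le C\big(N^{-1/2}+t^{-1/2}\varpi^{-3/2}+Ne^{-2\varpi\ell}\big)\le Ct^{-1/5}.$$
Finally,
$$\frac d{d\vartheta}\,\mathbb E\,\Phi\Big(\big(1+\tfrac{\theta-\vartheta}N\big)I+\vartheta\,\mathbf u\mathbf u^*\Big)=\tfrac12\big(Na_1(\vartheta)-b_1(\vartheta)\big),$$
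where the right side is evaluated at $\sigma=1+(\theta-\vartheta)/N$. Integrating over $[0,\theta]$ completes the proof. ∎

**Remark 5.5.** We have not optimized the exponents or the leading constants. The proofs use that every pass reads the samples in the same order. They do not reach the critical window $\varpi\asymp N^{-1/3}$.

## Appendix A. Proofs of the technical lemmas

**Proof of Lemma 3.2.** We describe the messages of one block, and write $Z\in\mathbb R^{N\times m}$ for that block.

We maintain subspaces $\mathcal V\subseteq\mathbb R^N$ and $\mathcal U\subseteq\mathbb R^m$, both of codimension $d$, with $d=0$ initially. Let $P_{\mathcal U}$ denote the projection onto $\mathcal U$. The matrix $ZP_{\mathcal U}^\perp$ is known from the messages, and the columns of $Z'=ZP_{\mathcal U}$ lie in $\mathcal V$.

Let $m'=m-d$, let $Q$ be the conditional law of $Z'$, and let $\Gamma=\mathbb E_Q[Z'Z'^*]/m'$, viewed as an operator on $\mathcal V$. Let $\mathcal N_\Gamma$ be the law with iid $\mathcal N(0,\Gamma)$ columns in an orthonormal basis of $\mathcal U$. Put
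$$\mathsf H=\mathrm{KL}(Q\|\mathcal N_I),\qquad\mathsf E=\mathrm{KL}(Q\|\mathcal N_\Gamma)=\min_{\Gamma'}\mathrm{KL}(Q\|\mathcal N_{\Gamma'}).$$
Then
$$\mathsf G:=\mathsf H-\mathsf E=\frac{m'}2\mathrm{tr}(\Gamma-I-\log\Gamma).$$

At each of its first $p$ turns, the block first announces the state of the algorithm after reading it. At its first turn it also announces whether $\|Z\|\le3\sqrt N$, and it reveals $Z$ if this fails. When the bound holds, these at most $s+1$ bits raise $\mathsf H+\mathsf E$ by at most $3s$ in expectation. The block then repeats the first applicable step below, until none applies.

*Step 0.* If $d\ge m/2$, reveal $Z$ and stop. Whenever $Z$ is revealed, we set $\mathsf H=\mathsf E=0$.

*Step 1.* If $\|\Gamma\|\ge2$, let $\mathbf v$ be a top unit eigenvector. Reveal $\mathbf g=Z'^*\mathbf v$ and $Z'\mathbf g$. Replace $\mathcal V$ by $\mathcal V\cap\mathbf v^\perp$ and $\mathcal U$ by $\mathcal U\cap\mathbf g^\perp$.

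Under $\mathcal N_\Gamma$, given the revealed vectors, the new $Z'$ has law $\mathcal N_{\Gamma'}$ with
$$\Gamma'=\Gamma-\frac{\Gamma\mathbf v\mathbf v^*\Gamma}{\mathbf v^*\Gamma\mathbf v}.$$
Under $\mathcal N_I$ it is again standard. By the chain rule, $\mathsf E$ does not increase in expectation. The expected decrease of $\mathsf H$ is at least
$$\mathrm{KL}\big(\mathrm{law}(\mathbf g)\,\|\,\mathcal N(0,I_{m'})\big)\ge\tfrac14\mathbb E\|\mathbf g\|^2-\tfrac{m'}2\log2\ge m/14.$$

*Step 2.* Suppose that, for some $\|H\|_F=1$, the variable $\chi=\mathrm{tr}\,H(Z'Z'^*-m'\Gamma)$ has variance $\sigma^2>48m$. Let $\eta=N^{-3}$, so that $|\eta\chi|\le1/2$. Announce a sign $\pm$ with probability $(1\pm\eta\chi)/2$.

The two signs are equally likely, and $Q$ becomes $(1\pm\eta\chi)Q$. On average $\mathsf H$ rises by at most the $\chi^2$-divergence $\eta^2\sigma^2$. The matrix $\Gamma$ becomes $\Gamma\pm E$, with $\|E\|_F\ge\eta\sigma^2/m'$. Since $\|\Gamma\|<2$, the average increase of $\mathsf G$ is
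$$-\frac{m'}4\log\det\big(I-(\Gamma^{-1/2}E\Gamma^{-1/2})^2\big)\ge\frac{m'}{16}\|E\|_F^2\ge3\eta^2\sigma^2.$$
So $\mathsf H+\mathsf E=2\mathsf H-\mathsf G$ falls by at least $48m\eta^2$ in expectation.

Consequently the procedure stops almost surely. When it stops, (b) holds, because $ZZ^*-Z'Z'^*$ is known. Revealing $Z$ at turn $p+1$ gives (a).

For (c), the estimates above show that
$$\Psi=\mathsf H+\mathsf E+\frac{md}{14}+3s\cdot\#\{\text{remaining turns among the first }p\}$$
is a nonnegative supermartingale with initial value $3sp$. At the end of a turn in which $Z$ is still unrevealed,
$$\mathbb E[ZZ^*|\mathcal F_n]-mI=ZP_{\mathcal U}^\perp Z^*+m'(\Gamma-P_{\mathcal V})-dP_{\mathcal V}-mP_{\mathcal V}^\perp.$$
Since $(x-1)^2\le4(x-1-\log x)$ on $(0,2]$, the second term has squared Frobenius norm at most $8m\mathsf H$. For each of the others it is at most $CdN^2$. After Step 0, we have $\|ZZ^*-mI\|_F^2\le CdN^2$ directly. In all cases,
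$$\|\bar\xi(n)\|_F^2\le\frac{CK}N\Psi+\mathbb E\big[\|\xi\|_F^2\,\mathbf 1_{\|Z\|>3\sqrt N}\,\big|\,\mathcal F_n\big].$$
The right side is a nonnegative supermartingale that changes only at the turns of this block. Its initial value is at most
$$CKpN/\mathcal R+e^{-cN}\le\delta N/K^2.$$
Adding a constant and normalizing gives $w_i$. ∎

**Proof of Lemma 3.4.** Expand $\mathbb E\|T_Q\|^2$ over the bijections $\beta$ from the Gaussian factors of a second copy of $T_Q$ to those of a first copy. For each $\beta$, the sum over row indices is a product of traces of orthogonal matrices. Its absolute value is at most its value when all links equal $I$. We may therefore assume that they do, and replace $\omega(k)$ by $t^{\rho(k)}$.

Represent each copy by a graph. It has a row vertex for each of the $j$ links, a column vertex for each $a\in Q$, and an edge for each of the $2|Q|$ Gaussian factors. All degrees are at most two. Given $\beta$, a labeling of the first copy determines that of the second. Its column labels are a rearrangement of $k$, so the total weight is $t^{2\rho(k)}$. Without constraints there are $N^jM^{|Q|}$ labelings.

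Call a degree-two vertex of the second copy a *break* if the images of its two edges have different endpoints of its type, row or column. Across any other vertex, the image of one edge determines the image of the next. Cutting at $g$ breaks leaves at most $g+q$ pieces. So at most $(2j)^{2g+q}$ bijections have $g$ breaks.

Each break forces two vertices of the first copy to have equal labels, and each vertex occurs in at most two such constraints. Hence the constraints remove at least $g/2$ free labels.

At most $2g$ column labels are constrained, and they raise $\rho$ by at most $4g$. The others are independent and uniform. For these, a given set of $l$ positions is the repeated set with probability at most $(jK^{-1/2})^l$. Thus
$$\mathbb E\,t^{2\rho}\le(1+t^2jK^{-1/2})^j\le2.$$
Altogether,
$$\mathbb E\|T_Q\|^2\le2(2j)^qN^{j-|Q|}\sum_{g\ge0}\Big(\frac{4j^2t^8}{\sqrt{\min(M,N)}}\Big)^g\le4(2j)^qN^{j-|Q|}.\qquad∎$$
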